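\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bo}{\bm\omega}
\newcommand{\bn}{\bm\nu}
\newcommand{\by}{\bm y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toP}{\xrightarrow{\rm P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Ensembles of Convex Learners in High Dimension:\\ A Martingale Proof of the Exact Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learners trained on the same data fluctuate together. Loureiro, Gerbelot, Refinetti, Sicuro and Krzakala described these fluctuations for generalised linear models trained jointly on correlated Gaussian features, with any convex loss and penalty. We give a short, self-contained proof of their theorem. We couple the data with the Gaussian model that the theorem predicts, so that the predicted estimator nearly satisfies the optimality conditions of the true problem. The coupling reveals the design matrix along the increments of two Doob martingales, and monotonicity of the subdifferential shows that these martingales exhaust the variance. For a strongly convex penalty this is the whole proof, with no state evolution theorem, comparison inequality or smoothing. A second argument covers merely convex problems, for which the original proof is a sketch.
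\end{abstract}

\section{Introduction}

The gain from averaging several predictors is set by the correlation of their errors. For convex empirical risk minimisation in high dimension, Loureiro et al.\ \cite[Theorem 2]{LGRSK} expressed this correlation, and the whole joint law of the learners, through six finite-dimensional order parameters. Their proof first reduces the problem to a saddle point with Lagrange multipliers. It then designs an approximate message passing (AMP) algorithm, imports its state evolution from \cite{GB} and its convergence from \cite{LSGPKZ}, and optimises over the multipliers. Non-smooth costs and costs that are not strongly convex require two further limits, which are only outlined. In this manuscript we go directly from the order parameters to the optimality conditions.

\subsection{Setting}

A sample consists of a teacher field $\nu=\theta^\top x/\sqrt d$, features $u_1,\dots,u_K\in\R^p$, and a real label $y\sim P^0_y(\cdot|\nu)$. We condition on the teacher $\theta\in\R^d$ throughout, and set
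\[
\rho_p=\E\nu^2,\qquad \Omega_{kl}=\E u_ku_l^\top,\qquad \hat\Phi_k=\E[u_k\,\theta^\top x].
\]
Vectors of $\R^K$ are rows, and $\ip{\cdot}{\cdot}$, $\|\cdot\|$ are the Frobenius product and norm. Weights $W=(w_1,\dots,w_K)\in\R^{p\times K}$ give the pre-activations $\mu(W)=(w_k^\top u_k/\sqrt p)_{k\le K}$. From $n$ independent samples, the estimator $\hat W$ is the least-norm minimiser of
\begin{equation}\label{erm}
\sum_{i=1}^n\ell\big(y_i,\mu_i(W)\big)+\lambda r(W).
\end{equation}
We let $p\to\infty$ with $n/p\to\alpha>0$, and with $K$ and $\gamma=d/p$ fixed. The following assumptions are contained in those of \cite[Appendix B.1]{LGRSK}.
\begin{itemize}
\item[(A1)] The vector $(\nu,u_1,\dots,u_K)$ is centred Gaussian, and $\rho_p\to\rho>0$. The eigenvalues of each $\Omega_{kk}$ stay in a compact subset of $(0,\infty)$, and $\E y^4$ stays bounded.
\item[(A2)] The functions $r$ and $\ell(y,\cdot)$ are finite and convex, and $\ell$ is pseudo-Lipschitz.
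\end{itemize}
Pseudo-Lipschitz always means of order 2: $|\varphi(X)-\varphi(X')|\le C(1+\|X\|+\|X'\|)\|X-X'\|$. For functions of matrices with $\Theta(p)$ rows, each norm is divided by $\sqrt p$, and $C$ does not depend on $p$.

\paragraph{Main contributions ---}
\begin{itemize}
\item We prove the general theorem of \cite{LGRSK}, restated as Theorem~\ref{main}. The learners may be trained jointly, the penalty need not be separable, and neither the loss nor the penalty need be smooth.
\item We replace the analysis of AMP by two short lemmas on martingales (Lemmas~\ref{exhaust} and~\ref{couple}). Martingale increments are already orthogonal, so there are no Gram matrices of iterates to invert and no errors to propagate. Only textbook facts are used, and they are listed in Appendix~\ref{tools}. The strongly convex case ends in Appendix~\ref{strong}, and does not need uniqueness of the order parameters.
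\item In Appendix~\ref{weak} we treat merely convex problems by adding one sample. This avoids the exchange of the limit $p\to\infty$ with a vanishing ridge term, on which \cite[Appendix B.3]{LGRSK} relies.
\end{itemize}

\paragraph{Related works ---}
For a single learner, exact asymptotics follow from AMP \cite{BM12,DM}, from leave-one-out arguments \cite{EK}, or from the convex Gaussian min-max theorem \cite{TAH}. Matrix variables are harder. \c{C}akmak, Lu and Opper \cite{CLO} pointed out that monotonicity of the covariance recursion does not by itself make matrix AMP converge. They proved convergence for smooth losses with a ridge penalty, through a spectral stability criterion. Asgari, Montanari and Saeed \cite{AMS} treat smooth losses and separable penalties with the Kac--Rice formula. Bosch \cite{Bosch} obtains rates by interpolation, for smooth, row-separable, strongly convex-concave problems. Ghane, Malik and Hassibi \cite{GMH} prove a matrix min-max theorem under convexity alone. It compares the optimal value with that of a four-level auxiliary problem, and reaches statistics of the minimiser when the cost stays convex after adding small multiples, of either sign, of the statistic.

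Our proof belongs to the line that starts with the Gaussian conditioning of Bolthausen \cite{Bolt} and of Bayati and Montanari \cite{BM11}. The covariance recursion below is of the type studied in \cite{Bolt,CLO}. Martingale increments are the basis of incremental AMP \cite{Mon,MZ}, which was designed for non-convex problems. Revealing a Gaussian matrix along orthonormal frames, and completing the answers with independent noise, is taken from \cite{Lu,Reeves}. Lemma~\ref{cavity} is a non-separable, qualitative analogue of the leave-one-out representation of AMP in \cite{BHX}. What we add is the use of the Doob martingales of the predicted solution, the two-sided bound~\eqref{sandwich}, and the treatment of merely convex costs.

\section{Learning with a ridge penalty}

We begin with the case used in the applications of \cite{LGRSK}.

\begin{theorem}[Simplified version]
Assume (A1) and (A2), with $r(W)=\frac12\|W\|^2$ and $\lambda>0$. Let $m\in\R^K$ and $Q\in\R^{K\times K}$ belong to a solution of Eqs.~\eqref{channel}--\eqref{prior} below. On a fresh sample, the conditional law of $(\nu,\mu(\hat W))$ given the training data converges in probability to
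\[
\mathcal N(0,\Sigma),\qquad \Sigma=\begin{pmatrix}\rho&m\\ m^\top&Q\end{pmatrix}.
\]
\end{theorem}

Thus $m$ measures the alignment of the learners with the teacher, and $Q$ their alignment with one another. The statement is a special case of Theorem~\ref{main}(a).

\section{General convex loss and penalty}

The order parameters are $m,\hat m\in\R^K$ and $Q,\hat Q,V,\hat V\in\R^{K\times K}$. Let $(\nu,\omega)\sim\mathcal N(0,\Sigma)$ and $y\sim P_y^0(\cdot|\nu)$. Put $\omega_0=\omega Q^{-1}m^\top$, $\sigma_0=\rho-mQ^{-1}m^\top$, and
\[
h(y,\omega)=\argmin_{v\in\R^K}\Big[\tfrac12(v-\omega)V^{-1}(v-\omega)^\top+\ell(y,v)\Big],\qquad f=(h-\omega)V^{-1}.
\]
The \emph{channel equations} are
\begin{equation}\label{channel}
\hat V=-\alpha\,\E\,\partial_\omega f,\qquad \hat Q=\alpha\,\E f^\top f,\qquad
\hat m=\frac{\alpha}{\sqrt\gamma}\,\E\Big[\frac{\nu-\omega_0}{\sigma_0}f\Big].
\end{equation}
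Let $\zeta_1,\dots,\zeta_K\in\R^p$ be centred and jointly Gaussian with $\E\zeta_k\zeta_l^\top=\hat Q_{kl}\Omega_{kl}$, and put
\[
W^\star=\argmin_W\Big[\frac12\sum_{k,l}\hat V_{kl}\,w_k^\top\Omega_{kl}w_l-\sum_k(\hat m_k\hat\Phi_k+\zeta_k)^\top w_k+\lambda r(W)\Big].
\]
The \emph{prior equations} are
\begin{equation}\label{prior}
V_{kl}=\lim_p\frac1p\E\tr\Big(\Omega_{lk}\frac{\partial w^\star_k}{\partial\zeta_l}\Big),\qquad
Q_{kl}=\lim_p\frac1p\E\,w_k^{\star\top}\Omega_{kl}w_l^\star,\qquad
m_k=\lim_p\frac{\E\,\hat\Phi_k^\top w_k^\star}{\sqrt\gamma\,p}.
\end{equation}
A \emph{solution} satisfies these six equations with $\Sigma,\hat Q,V,\hat V$ symmetric positive definite. We call it \emph{unique} if there is no other solution along any subsequence of dimensions. When the limits in \eqref{prior} exist for all values of the parameters, this is ordinary uniqueness.

\begin{theorem}\label{main}
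Assume (A1) and (A2), and fix a solution of \eqref{channel}--\eqref{prior}. Suppose that either
\begin{itemize}
\item[(a)] $\lambda r$ is strongly convex, with a modulus independent of $p$; or
\item[(b)] the solution is unique and $\ell$ is bounded below.
\end{itemize}
Then, for all pseudo-Lipschitz $\varphi:\R\times\R^K\to\R$ and $\tilde\varphi:\R^{p\times K}\to\R$,
\begin{gather*}
\E_{\rm test}\,\varphi\big(y,\mu(\hat W)\big)\toP\E\varphi(y,\omega),\qquad
\frac1n\sum_{i=1}^n\varphi\big(y_i,\mu_i(\hat W)\big)\toP\E\varphi\big(y,h(y,\omega)\big),\\
\tilde\varphi(\hat W)-\E\tilde\varphi(W^\star)\toP0.
\end{gather*}
\end{theorem}

This is Theorem 2 of \cite{LGRSK}, under the hypotheses of its proof. Gaussian covariates are assumed there in Appendix B.1. Existence and uniqueness of the solution are assumed in Lemma 9 and Appendix B.3, and the formulas invert $Q,\hat Q,V,\hat V$ and $\sigma_0$. The lower bound on the loss is used in Lemma 5.

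Our notation differs in three ways. We sum the loss in \eqref{erm} instead of averaging it, since this is the normalisation that the six equations describe. Integrals against the kernel $\mathcal Z^0$ are written as expectations over $(\nu,y)$. The equation for $V$ is written after a Gaussian integration by parts, with its blocks paired as in \cite[Corollary 3]{LGRSK}.

\appendix
\section{Proof of the main theorem}

We write $X\simeq X'$ if $\|X-X'\|/\sqrt p\toP0$, and $\Delta X_j=X_j-X_{j-1}$. It suffices to find, inside any subsequence of dimensions, a further one along which the theorem holds. We therefore extract subsequences freely. The labels (T1)--(T3) refer to Appendix~\ref{tools}.

\subsection{The whitened learning problem}

Let $N=Kp+1$. Write $\nu=z\tau$ and $u_k^\top/\sqrt p=zC_k$, where the row $z\in\R^N$ has i.i.d.\ $\mathcal N(0,1/p)$ entries. Then $\|\tau\|^2=p\rho_p$, $C_k^\top C_l=\Omega_{kl}$ and $C_k^\top\tau=\hat\Phi_k/\sqrt\gamma$. By (A1), the map $\iota W=(C_1w_1,\dots,C_Kw_K)$ is bi-Lipschitz onto its range, uniformly in $p$. Set $R(\iota W)=\lambda r(W)$, with $R=+\infty$ off the range of $\iota$, and set $L(Y)=\sum_i\ell(y_i,Y_i)$. If $Z$ stacks the rows $z_i$, problem \eqref{erm} becomes
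\[
\min_{X\in\R^{N\times K}}L(ZX)+R(X).
\]

Let $B\in\R^{N\times K}$ have i.i.d.\ rows $\mathcal N(0,\hat Q)$. Take $\zeta_k$ to be $C_k^\top$ times the $k$th column of $B$, and write $G=g(B)=\iota W^\star$ and $c=\sqrt\gamma\,\hat m$. The two proximal maps are characterised by
\begin{equation}\label{incl}
S:=B+\tau c-G\hat V\in\partial R(G),\qquad\qquad h=\omega+fV,\quad -f\in\partial\ell(y,h).
\end{equation}
By (T3), $g$, $f(y,\cdot)$ and $h(y,\cdot)$ are Lipschitz, uniformly in $p$ and $y$. The six equations are equivalent to
\begin{equation}\label{mom}
\begin{aligned}
\tfrac1p\E(\tau,G)^\top(\tau,G)&\to\Sigma,&\qquad \tfrac1p\E B^\top G&\to\hat QV,\\
\alpha\E f^\top f&=\hat Q,& \alpha\E(\nu,\omega)^\top f&=\E(\nu,\omega)^\top(\nu c-\omega\hat V).
\end{aligned}
\end{equation}
The second relation is Stein's lemma. For the last, note that $\omega-\nu m/\rho$ and $\nu-\omega_0$ span the same space as $(\nu,\omega)$. Testing against the former, which is independent of $(\nu,y)$, gives the equation for $\hat V$ by Stein's lemma. Testing against the latter gives the equation for $\hat m$.

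More generally, suppose that $B$ has an independent summand $bD^{1/2}$, or that $\omega$ has an independent summand $aD^{1/2}$, with $a,b$ standard Gaussian and independent of $(\nu,y)$. Stein's lemma then gives
\begin{equation}\label{stein}
\tfrac1p\E\,b^\top G\to D^{1/2}V,\qquad \alpha\E\,a^\top f=-D^{1/2}\hat V.
\end{equation}
We also need to know when the monotonicity of $\partial\ell$ can be an equality.

\begin{lemma}\label{flat}
Fix $y$ and $\omega,e\in\R^K$. Let $\delta f,\delta h$ be the increments of $f,h$ from $\omega$ to $\omega+te$. If $\ip{\delta f}{\delta h}=0$ for all $t>0$, then $\delta f=0$ for all $t>0$.
\end{lemma}
\begin{proof}
Between any two points, \eqref{incl} and monotonicity give $-\ip{\delta f}{\delta\omega}\ge\ip{\delta f}{\delta fV}\ge0$. So $-\ip{\delta f}{e}$ is non-negative and non-decreasing in $t$. By hypothesis it equals $\ip{\delta f}{\delta fV}/t$. This tends to $0$ as $t\to\infty$, because by (T3) the vector $-f-\delta f$ stays in the bounded set $\partial\ell(y,h)$. Hence it vanishes for all $t$.
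\end{proof}

\subsection{Asymptotics for a strongly convex penalty}\label{strong}

Strong convexity is used only in the last step of this section. Bold letters denote stacks of $n$ rows, on which $f$ and $h$ act row by row. We shall couple $Z$ with $(B,\bo)$ so that $G$ and $F=f(\by,\bo)$ nearly satisfy the optimality conditions.

\paragraph{Two martingales ---}
Let $a_j\in\R^{n\times K}$ and $b_j\in\R^{N\times K}$, $j\ge1$, be independent standard Gaussian matrices, independent of $(\bn,\by)$. Start from
\[
G_0=\tau m/\rho,\qquad \bo_0=\bn m/\rho,\qquad Q_0=m^\top m/\rho,\qquad F_0=0,\quad B_0=0,\quad \hat Q_0=0.
\]
With $\Xi$ and $\xi$ standard Gaussian, define for $j\ge1$
\[
g_j(X)=\E_\Xi\, g\big(X+\Xi(\hat Q-\hat Q_{j-1})^{1/2}\big),\qquad f_j(y,v)=\E_\xi\, f\big(y,v+\xi(Q-Q_j)^{1/2}\big),
\]
\begin{align*}
G_j&=g_j(B_{j-1}),& Q_j&=\lim\tfrac1p\E G_j^\top G_j,& \bo_j&=\bo_{j-1}+a_j(\Delta Q_j)^{1/2},\\
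F_j&=f_j(\by,\bo_j),& \hat Q_j&=\lim\tfrac1p\E F_j^\top F_j,& B_j&=B_{j-1}+b_j(\Delta\hat Q_j)^{1/2}.
\end{align*}
The limits exist along a diagonal subsequence. At any stage, adding independent Gaussian noise completes $B_j$ to $B$ and $\bo_j$ to $\bo$, and then
\[
G_j=\E[G\mid b_1,\dots,b_{j-1}],\qquad F_j=\E[F\mid\bn,\by,a_1,\dots,a_j]\qquad(j\ge1).
\]
Martingale increments are orthogonal, and $\tau^\top\Delta G_1/p\to0$ by \eqref{mom}. By induction, $Q_{j-1}\preceq Q_j\preceq Q$ and $\hat Q_{j-1}\preceq\hat Q_j\preceq\hat Q$, so all the square roots exist.

\begin{lemma}\label{exhaust}
As $j\to\infty$, $Q_j\to Q$ and $\hat Q_j\to\hat Q$.
\end{lemma}
\begin{proof}
Complete $B_{j-1}$ twice independently, and do the same with a row of $\bo_j$. Let $\delta$ denote the difference between the two copies. Monotonicity gives $\ip{\delta S}{\delta G}\ge0$ and $\ip{\delta f}{\delta h}\le0$. By \eqref{incl} and \eqref{stein},
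\begin{align*}
\tfrac1{2p}\E\ip{\delta S}{\delta G}&\to\tr V(\hat Q-\hat Q_{j-1})-\tr\hat V(Q-Q_j),\\
\tfrac\alpha2\E\ip{\delta f}{\delta h}&=\tr V(\hat Q-\hat Q_j)-\tr\hat V(Q-Q_j).
\end{align*}
Therefore
\begin{equation}\label{sandwich}
\tr V(\hat Q-\hat Q_j)\ \le\ \tr\hat V(Q-Q_j)\ \le\ \tr V(\hat Q-\hat Q_{j-1}).
\end{equation}
The outer terms have the same limit. So $\E\ip{\delta f}{\delta h}=0$ for two copies $\omega,\omega'$ whose independent parts have covariance $D=\lim_j(Q-Q_j)$. The integrand is non-positive and continuous. Given $(\nu,y)$, the support of the pair is $\{\omega'-\omega\in\operatorname{ran}D\}$, since $\Sigma\succ0$. By Lemma~\ref{flat}, $f$ is constant along $\operatorname{ran}D$, so $D\hat V=0$ by \eqref{channel}. Thus $D=0$, and \eqref{sandwich} gives $\hat Q_j\to\hat Q$.
\end{proof}

\begin{lemma}\label{couple}
Fix $J$. The matrices $(a_j,b_j)_{j\le J}$ can be coupled with the data so that, for $1\le j\le J$,
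\[
ZG_j\simeq\bo_j+F_{j-1}V,\qquad Z^\top F_j\simeq B_j+\tau c-G_j\hat V.
\]
\end{lemma}
\begin{proof}
\emph{Frames.} Let $U_0=\tau/\sqrt{\rho_p}$. Let $P_j$ project on the columns of $U_0,\dots,U_j$, and $\hat P_j$ on those of $T_1,\dots,T_j$, where $U_j,T_j$ come from the polar decompositions
\[
(I-P_{j-1})\Delta G_j=U_jM_j,\qquad (I-\hat P_{j-1})\Delta F_j=T_j\hat M_j.
\]
Here $M_j,\hat M_j\succeq0$, $U_j^\top U_j=T_j^\top T_j=pI_K$, $P_{j-1}U_j=0$ and $\hat P_{j-1}T_j=0$. If the rank is deficient, complete the frame by a fixed measurable rule. Thus $U_j$ is a function of $b_1,\dots,b_{j-1}$, and $T_j$ of $\bn,\by,a_1,\dots,a_j$.

For $j\ge2$, condition on $b_1,\dots,b_{j-2}$. Then $P_{j-1}$ is fixed and has bounded rank, while $\Delta G_j$ is a centred Lipschitz function of $b_{j-1}$. So $\E\|P_{j-1}\Delta G_j\|^2=O(1)$ by (T1). The same argument applies to $\hat P_{j-1}\Delta F_j$, and we have seen that $P_0\Delta G_1\simeq0$. By (T1) and (T2), $M_j^2\toP\Delta Q_j$ and $\hat M_j^2\toP\Delta\hat Q_j$. Hence
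\begin{equation}\label{frames}
\Delta G_j\simeq U_j(\Delta Q_j)^{1/2},\qquad \Delta F_j\simeq T_j(\Delta\hat Q_j)^{1/2}.
\end{equation}

\emph{Coupling.} Starting from $\by$ and $a_0:=ZU_0=\bn/\sqrt{\rho_p}$, reveal $ZU_1,Z^\top T_1,ZU_2,\dots$ in this order. With fresh standard Gaussian $\tilde a_j,\tilde b_j$, set
\[
a_j=(I-\hat P_{j-1})ZU_j+\hat P_{j-1}\tilde a_j,\qquad b_j=(I-P_j)Z^\top T_j+P_j\tilde b_j.
\]
Let $P,\hat P$ project on the frames used so far. Given the past, $(I-\hat P)Z(I-P)$ has the law of $(I-\hat P)Z'(I-P)$, with $Z'$ an independent copy of $Z$. This holds at the start. It persists because the next frame is determined by the past, and the component along it is independent of the rest. So each $a_j$ and $b_j$ is standard Gaussian given the past, as required.

\emph{Products.} Since the frames are orthogonal, $T_i^\top ZU_j=b_i^\top U_j$ for $i<j$, and $U_i^\top Z^\top T_j=a_i^\top T_j$ for $i\le j$. Also $\hat P_{j-1}\tilde a_j\simeq0$ and $P_j\tilde b_j\simeq0$, because the ranks are bounded. Therefore
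\begin{equation}\label{products}
ZU_j\simeq a_j+\sum_{1\le i<j}T_i\,\frac{b_i^\top U_j}{p},\qquad Z^\top T_j\simeq b_j+\sum_{0\le i\le j}U_i\,\frac{a_i^\top T_j}{p}.
\end{equation}
By \eqref{mom}, \eqref{stein}, (T1) and (T2), for $i,j\ge1$,
\[
\frac{b_i^\top G_j}{p}\toP1_{i<j}(\Delta\hat Q_i)^{1/2}V,\qquad
\frac{a_i^\top F_j}{p}\toP-1_{i\le j}(\Delta Q_i)^{1/2}\hat V,\qquad
\frac{\bn^\top F_j}{p}\toP\rho c-m\hat V.
\]
Multiply the two relations \eqref{products} by $(\Delta Q_j)^{1/2}$ and $(\Delta\hat Q_j)^{1/2}$. We may substitute \eqref{frames}, since $Z$, $T_ib_i^\top/p$ and $U_ia_i^\top/p$ have operator norm $O_P(1)$. Only the last term of each sum survives, together with the term $i=0$ when $j=1$. With $\Delta F_0=0$, we obtain
\[
Z\Delta G_j\simeq\Delta\bo_j+\Delta F_{j-1}V,\qquad
Z^\top\Delta F_j\simeq\Delta B_j-\Delta G_j\hat V+1_{j=1}(\tau c-G_0\hat V).
\]
Sum over $j$ and use $ZG_0=\bo_0$.
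\end{proof}

\paragraph{Optimality ---}
Complete $B_J$ and $\bo_J$ to $B$ and $\bo$. Then $\frac1p\E\|G-G_J\|^2\to\tr(Q-Q_J)$, and similarly for $F-F_J$ and $F-F_{J-1}$. Let $J=J(p)$ grow slowly enough. With $H=h(\by,\bo)$, the two lemmas give
\begin{equation}\label{kkt}
ZG\simeq H,\qquad Z^\top F\simeq S,\qquad\text{where}\quad -F\in\partial L(H),\quad S\in\partial R(G).
\end{equation}
Restrict the problem to the ball $\|X\|^2\le p(1+\tr Q)$, and let $\hat X$ be its minimiser with least $\|\iota^{-1}\hat X\|$. Since $L$ is finite, there is $\hat F\in-\partial L(Z\hat X)$ such that $Z^\top\hat F$ is a subgradient of the restricted penalty at $\hat X$. Take the one of least norm. By (A2), $\|\hat F\|=O_P(\sqrt p)$. Expanding the products and using \eqref{kkt},
\begin{equation}\label{gap}
\ip{F-\hat F}{Z\hat X-H}+\ip{Z^\top\hat F-S}{\hat X-G}
=\ip{F-\hat F}{ZG-H}+\ip{Z^\top F-S}{\hat X-G}=o_P(p).
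\end{equation}
As $\|G\|^2/p\toP\tr Q$, the ball contains $G$ with probability tending to one. On this event both terms on the left are non-negative by monotonicity. So each of them is $o_P(p)$.

\paragraph{Conclusion ---}
The theorem follows once we know that
\begin{equation}\label{goal}
\hat X\simeq G.
\end{equation}
Indeed, $\hat X$ is then interior to the ball with probability tending to one. By convexity it is the unrestricted least-norm minimiser $\iota\hat W$. The Gram matrix $\frac1p(\tau,\hat X)^\top(\tau,\hat X)$ tends to $\Sigma$ by \eqref{mom} and (T1). It is the covariance of the Gaussian vector $(\nu,\mu(\hat W))$ on a fresh sample, which gives the first limit. The second follows from $Z\hat X\simeq H$ and (T2), and the third from $\hat W\simeq W^\star$ and (T1).

In case (a), the second term of \eqref{gap} is at least a positive constant times $\|\hat X-G\|^2$. This proves \eqref{goal}. \qed

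\subsection{Removing strong convexity}\label{weak}

We now prove \eqref{goal} in case (b). By adding one sample, we show that $\hat X$ lies asymptotically in the span of $\tau$ and $G$. Uniqueness of the order parameters then identifies the coefficients.

The identities of Lemma~\ref{couple} suggest an iteration that uses only the data. Starting from $\bar G_1=G_1$ and $\bar F_0=0$, let
\[
\bar\bo_j=Z\bar G_j-\bar F_{j-1}V,\qquad \bar F_j=f_j(\by,\bar\bo_j),\qquad \bar G_{j+1}=g_{j+1}(Z^\top\bar F_j-\tau c+\bar G_j\hat V).
\]
The maps are Lipschitz, so $\bar G_j\simeq G_j$ and $\bar\bo_j\simeq\bo_j$. Append an independent sample $(z,y)$, run the iteration again, and let $\omega_j^+$ be the last row of its $j$th field. All the preceding results apply to the enlarged data, whose samples are exchangeable.

\begin{lemma}\label{cavity}
For every $j\ge1$, $\varepsilon_j:=\omega_j^+-z\bar G_j\toP0$.
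\end{lemma}
\begin{proof}
We have $\varepsilon_1=0$. Write $f_i^+=f_i(y,\omega_i^+)$. The new sample affects the other variables only by adding $z^\top f_i^+$ to the argument of $g_{i+1}$. Hence
\begin{equation}\label{response}
\varepsilon_j=z\,\Lambda_j(z^\top f_1^+,\dots,z^\top f_{j-1}^+)-f_{j-1}^+V,
\end{equation}
where the map $\Lambda_j$ depends only on the old data, vanishes at $0$, and has Lipschitz constant $O_P(1)$. Since $\|z\|$ and $z\bar G_i$ are $O_P(1)$, so is every $\omega_i^+$.

Suppose $\varepsilon_{j-1}\toP0$. Fix $t\in\R^K$ and put $v=(I-P_0)\Delta\bar G_jt^\top$. By \eqref{frames}, $\|v\|^2/p\toP s^2:=t\,\Delta Q_jt^\top$, we have $\bar G_i^\top v/p\toP0$ for $i<j$, and
\[
\ip{\Delta\omega_j^+}{t}=zv+\ip{\varepsilon_j}{t}+o_P(1).
\]
If $s>0$, resample the component of $z$ along $v$. This leaves $(\nu,y)$ unchanged. It moves $z$ by $O_P(p^{-1/2})$, and each $z\bar G_i$ with $i<j$ by $o_P(1)$. By \eqref{response}, it therefore moves $\omega_1^+,\dots,\omega_{j-1}^+$ and $\varepsilon_j$ by $o_P(1)$. So $zv$ is asymptotically $\mathcal N(0,s^2)$ and independent of $\varepsilon_j$. The same holds trivially if $s=0$.

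By exchangeability and $\Delta\bar\bo_j\simeq a_j(\Delta Q_j)^{1/2}$, the variable $\ip{\Delta\omega_j^+}{t}$ is also asymptotically $\mathcal N(0,s^2)$. Dividing characteristic functions gives $\E\exp({\rm i}\ip{\varepsilon_j}{t})\to1$ for every $t$.
\end{proof}

\begin{lemma}\label{span}
There are tight random $A_p\in\R^{K\times K}$ and $\beta_p\in\R^K$ with $\hat X\simeq GA_p+\tau\beta_p$.
\end{lemma}
\begin{proof}
Let $J$ grow so slowly that $\varepsilon_J\toP0$, $\bar G_J\simeq G$ and $\bar\bo_J\simeq\bo$, the last two for both datasets. Let $\hat X^+$ be the restricted minimiser for the enlarged data. Let $\hat h=z\hat X^+$, and let $\hat f$ be the last row of its multiplier. The old restricted cost has subgradient $z^\top\hat f$ at $\hat X^+$ and subgradient $0$ at $\hat X$. Hence $\ip{\hat f}{\hat h-z\hat X}\ge0$.

Consider the first term of \eqref{gap} for the enlarged data, with $\bo$ replaced by $\bar\bo_J$. It is $o_P(p)$ and is a sum of $n+1$ exchangeable non-negative terms, so the last term tends to $0$ in probability. Exchangeability also shows that $\hat h$ and $\hat f$ are tight.

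Let $\Gamma_p=\frac1p(\tau,\bar G_J,\hat X)^\top(\tau,\bar G_J,\hat X)$. Along a subsequence,
\[
(\Gamma_p,\,z\tau,\,y,\,\omega_J^+,\,z\hat X,\,\hat h,\,\hat f)\quad\text{converges in law to}\quad(\Gamma,\nu,y,\omega,\hat\omega,\hat h,\hat f).
\]
By Lemma~\ref{cavity}, given $\Gamma$ we have $(\nu,\omega,\hat\omega)\sim\mathcal N(0,\Gamma)$ and $y\sim P_y^0(\cdot|\nu)$. The leading block of $\Gamma$ is $\Sigma$, so $(\nu,y,\omega)$ is independent of $\Gamma$. With $f,h$ evaluated at $(y,\omega)$, continuity gives, almost surely,
\[
-\hat f\in\partial\ell(y,\hat h),\qquad \ip{f-\hat f}{\hat h-h}=0,\qquad \ip{\hat f}{\hat h-\hat\omega}\ge0.
\]
By (T3), $-\hat f$ is also a subgradient at $h$. So the directional derivative of $\ell(y,\cdot)$ at $h$ satisfies
\[
\ell'(y,h;\hat\omega-h)\ \ge\ -\ip{\hat f}{\hat\omega-h}\ \ge\ -\ip{\hat f}{\hat h-h}\ =\ \ell(y,\hat h)-\ell(y,h)\ \ge\ \inf\ell-\ell(y,h).
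\]
Let $\mathcal E$ be the range of the Schur complement of $\Sigma$ in $\Gamma$. Given $(\Gamma,\nu,y,\omega)$, the support of $\hat\omega$ is a translate of $\mathcal E$. Sending $\hat\omega$ to infinity in this support gives $\ell'(y,h;e)\ge0$, and hence $\ell(y,h+e)\ge\ell(y,h)$, for all $e\in\mathcal E$.

By continuity the last inequality holds for every $\omega$, and $h(y,\cdot)$ maps onto $\R^K$ by \eqref{incl}. Thus $\ell(y,\cdot)$ is constant along $\mathcal E$, and $f\perp\mathcal E$. Since $\hat Q\succ0$, we get $\mathcal E=\{0\}$ almost surely. So the residual of the least-squares regression of $\hat X$ on $(\tau,G)$ is $\simeq0$. The coefficients are tight because $\Sigma\succ0$.
\end{proof}

Coefficients other than $(I,0)$ will produce a second solution of \eqref{mom}. Its matrices $V,\hat V$ are not visibly symmetric, so we need one more fact. Call a real matrix \emph{positive} if its symmetric part is positive definite. For positive $V,\hat V$, the inclusions \eqref{incl} still define Lipschitz maps by (T3), and Lemma~\ref{flat} holds with the same proof.

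\begin{lemma}\label{sym}
If \eqref{mom} holds with $\Sigma,\hat Q\succ0$ and $V,\hat V$ positive, then $V$ and $\hat V$ are symmetric.
\end{lemma}
\begin{proof}
Let $x,s$ be Lipschitz maps on a Euclidean space, with $s\in\partial\phi(x)$ for a convex $\phi$. The subgradient inequalities give $d(\phi\circ x)=\ip{s}{dx}$. Taking the exterior derivative in distributions shows that $\ip{\partial_es}{\partial_{e'}x}$ is symmetric in $e,e'$ almost everywhere. By monotonicity, this form is positive semidefinite. So, for a complex direction $v=e+{\rm i}e'$,
\begin{equation}\label{real}
\ip{\partial_vs}{\overline{\partial_vx}}=\ip{\partial_es}{\partial_ex}+\ip{\partial_{e'}s}{\partial_{e'}x}\ \ge0.
\end{equation}

Let $\mathcal S=\{|\arg|\le\vartheta\}$, with $\vartheta<\pi/2$, be the smallest closed sector containing $v\hat Vv^*$ for all $v\in\mathbb C^K$. Let $\dot G$ be the derivative of $G$ when row $i$ of $B$ moves in direction $v$, and let $\dot G_i$ be its $i$th row. By \eqref{incl} and \eqref{real}, $v\dot G_i^*-\tr(\dot G\hat V\dot G^*)\ge0$, so $v\dot G_i^*\in\mathcal S$. Stein's lemma gives $\frac1p\sum_i\E\dot G_i\to vV$. Hence $vV^\top v^*\in\mathcal S$ for all $v$. It remains to show that $\vartheta=0$.

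Suppose $\vartheta>0$, and choose $v=e+{\rm i}e'$ with $\arg v\hat Vv^*=\vartheta$ and $e\ne0$. Let dots now denote $\partial_v$ in the variable $\omega$. Since $\alpha\E\dot f=-v\hat V$ and $\dot h=v+\dot fV$,
\[
v\hat Vv^*=\alpha\E[\dot fV^\top\dot f^*]+\alpha\E[-\dot f\dot h^*].
\]
The left side lies on the upper edge of $\mathcal S$. The first integrand lies in $\mathcal S$, and the second is non-negative by \eqref{real}. Hence, almost everywhere, $\dot f\dot h^*=0$ and
\[
\dot f\in\mathcal K:=\big\{q\in\mathbb C^K:\operatorname{Im}\big(\exp(-{\rm i}\vartheta)\,qV^\top q^*\big)=0\big\}.
\]
The set $\mathcal K$ is the kernel of a semidefinite Hermitian form, so it is a subspace. It meets $\overline{\mathcal K}$ only at $0$, because conjugating $q$ reverses the argument of $qV^\top q^*$. The distribution $(\partial_e^2+\partial_{e'}^2)f=\partial_{\bar v}\partial_vf$ takes values in both subspaces, so it vanishes.

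By Liouville's theorem, applied after mollification, the Lipschitz maps $f,h$ are then affine on each line parallel to $e$. From $\dot f\dot h^*=0$ and \eqref{real} we get $\ip{\partial_ef}{\partial_eh}=0$. Lemma~\ref{flat} now gives $\partial_ef=0$. So $e\hat V=0$, a contradiction.
\end{proof}

\paragraph{Conclusion ---}
Let $(A_p,\beta_p)$ converge in law along a subsequence, and let $(A_*,\beta_*)$ be any point in the support of the limit. To prove \eqref{goal}, it suffices to show that this point is $(I,0)$. For small $t>0$, put $A=I+t(A_*-I)$ and $\beta=t\beta_*$, and define
\[
V'=VA,\qquad \hat V'=A^{-1}\hat V,\qquad c'=c+\beta\hat V',
\]
\[
G'=GA+\tau\beta,\qquad \omega'=\omega A+\nu\beta,\qquad h'=hA+\nu\beta.
\]
Fix $t\in(0,1]$ so that $V'$ and $\hat V'$ are positive. Then $h'=\omega'+fV'$ and $S=B+\tau c'-G'\hat V'$. We check that the inclusions \eqref{incl} survive this change of variables.

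Consider the non-negative convex functions
\[
\mathcal D_L(Y)=L(Y)-L(H)+\ip{F}{Y-H},\qquad \mathcal D_R(X)=R(X)-R(G)-\ip{S}{X-G}.
\]
At $Z\hat X$ and $\hat X$ they are bounded by the two terms of \eqref{gap}. By convexity, they are $o_P(p)$ at $Y_t=H+t(Z\hat X-H)$ and $X_t=G+t(\hat X-G)$. For every $\eta>0$, with probability bounded away from zero, $Y_t$ is within $\eta\sqrt p$ of $HA+\bn\beta$ and $X_t$ is within $\eta\sqrt p$ of $G'$.

For the loss, (A2) and (T2) now show that the non-negative variable $\ell(y,h')-\ell(y,h)+\ip{f}{h'-h}$ has mean at most $C\eta$. It therefore vanishes, which means that $-f\in\partial\ell(y,h')$ almost surely.

For the penalty, let $X'$ solve $B+\tau c'-X'\hat V'\in\partial R(X')$. Then $(G'-X')\hat V'\in\partial\mathcal D_R(X')$, so
\[
\ip{(G'-X')\hat V'}{X_t-X'}\le\mathcal D_R(X_t)=o_P(p).
\]
Thus $\|G'-X'\|\le C\eta\sqrt p$ with probability bounded away from zero. This norm is a Lipschitz function of $B$, so (T1) gives $\E\|G'-X'\|^2=o(p)$.

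The proximal outputs for the primed parameters are therefore $f$ and, up to this error, $G'$. Let $\Sigma'\succ0$ be the covariance of $(\nu,\omega')$. Since $\nu c'-\omega'\hat V'=\nu c-\omega\hat V$, the relations \eqref{mom} hold for $(\Sigma',\hat Q,V',\hat V',c')$ by linearity. By Lemma~\ref{sym}, these parameters form a solution. Uniqueness gives $V'=V$ and $c'=c$, that is, $A=I$ and $\beta=0$. This proves Theorem~\ref{main}. \qed

\subsection{Toolbox}\label{tools}

Besides Stein's lemma and the bound $\|Z\|_{\rm op}=O_P(1)$, we used the following standard facts.

\paragraph{(T1) Poincar\'e inequality ---}
For a standard Gaussian $\Xi$ and a locally Lipschitz $\psi$, one has $\operatorname{Var}\psi(\Xi)\le\E\|\nabla\psi(\Xi)\|^2$ \cite{BLM}. In particular, let $X$ be a uniformly Lipschitz function of $\Xi$ with $\E\|X\|^2=O(p)$. Then every pseudo-Lipschitz function of $X$, such as an entry of $X^\top X/p$, has variance $O(1/p)$.

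\paragraph{(T2) Law of large numbers ---}
The rows of $(\bn,\by)$, together with any fixed number of independent Gaussian columns, are i.i.d.\ with bounded fourth moments. Their law converges in total variation because $\rho_p\to\rho$. So the row average of a measurable function of quadratic growth converges in $L^2$ to its mean under the limit law. This applies to our functions because $f$ grows at most linearly in $(y,\omega)$. Indeed, monotonicity gives $\|f\|\le C\|s\|$ for $s\in\partial\ell(y,\omega)$, and (A2) bounds $s$.

\paragraph{(T3) Monotonicity ---}
Let $\phi$ be proper, closed and convex, with $s\in\partial\phi(x)$ and $s'\in\partial\phi(x')$. Adding the two subgradient inequalities gives $\ip{s-s'}{x-x'}\ge0$. If equality holds, both inequalities are tight, so $s$ and $s'$ are subgradients at both points. If a matrix $M$ has positive definite symmetric part, the inclusion $b-xM\in\partial\phi(x)$ has a unique solution $x$. This solution is Lipschitz in $b$, with a constant depending only on $M$ \cite{BC}.

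\end{document}
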